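# A polymerization transition for the Bisous line model with weak repulsion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Bisous model builds three dimensional filaments from segments that connect when they are close and aligned. This paper determines when the filaments become long. We treat the line model on a torus of volume $V$, with branching forbidden, a finite range repulsion, and a weight $\eta\le1$ for each free extremity. The answer depends on an explicit parameter $\lambda$. If $\lambda<1$, long filaments are exponentially rare, uniformly in $\eta$. If $\lambda>1$, the repulsion is weak enough and the connection radius is small enough, then a positive density of segments lies in filaments of length at least $c\min(V,1/\eta)$. In this regime, and in large volume, the open filaments have density of order $\eta$ and mean length of order $1/\eta$.

*2020 Mathematics Subject Classification:* 60G55, 60K35, 82B21, 82B26, 82D60.

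*Keywords and Phrases:* Bisous model, object point process, filaments, equilibrium polymerization, phase transition, unpredictable paths.

## 1 Introduction

Object point processes describe a spatial pattern through small objects and local rules. The Bisous model of Stoica, Gregori and Mateu [13] extends the planar Candy model [8] to three dimensions. Its line version rewards segments that meet end to end with nearly the same direction, and it is used to extract filaments from galaxy catalogues [14, 16].

The premise of the model is that these rules produce extended structures. In [13] this is supported by simulation: the segments form a rather disordered pattern at temperature one, and assemble into filaments during annealing. The theorems of [13] concern the definition of the model and the convergence of the algorithm in a fixed window. They do not say how long the filaments are, or whether their formation is a phase transition.

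We answer these questions for the model without branching, with periodic boundary conditions and the same weight $\eta$ for every free extremity. Let $\lambda$ be the total weight of the ways of extending a filament by one segment. For $\lambda<1$ the filaments stay short, however strongly free extremities are penalized. For each $\lambda>1$, if the repulsion and the connection radius are small enough, the mean length of the open filaments in large volume is of order $1/\eta$. When $\eta=0$, closed filaments of length proportional to the volume appear. The large hard core used in the simulations of [13] is not covered by the result for $\lambda>1$.

Physicists know this phenomenon as equilibrium polymerization, and predict it by mass action and field theoretic arguments [17, 18]. The related rigorous results concern closed loops. Betz and Ueltschi [3] found long cycles in spatial permutations without repulsion. Taggi [15] and Quitmann and Taggi [11] treated interacting lattice models by reflection positivity, a property that is not available for the Bisous density. The work closest in method is the recent proof by OpenAI of condensation in the dilute Bose gas [9, 10]. It modifies a configuration along a random route that avoids defective cells, averages over the route, and bounds a second moment by the encounters of two routes. We use this scheme. It rests on the unpredictable paths of [2, 7] and on their use in [1, 6].

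The local estimates of [9, 10] come from a quantum Hamiltonian at a prescribed density. Our filaments are stiff, have no such Hamiltonian, and choose their own density. Moreover they cannot be cut at a bounded cost when $\eta\to0$, so the local stability bound is of no use. The first part of the paper obtains the necessary estimates by reconnecting filaments after forgetting their orientation.

The second part constructs a rewiring procedure. It leads to an inequality between configurations with different sets of free extremities, which gives both the lower and the upper bound on the number of filaments. The paper ends with a discussion and some open questions.

## 2 Segment processes: preliminaries and notations

Let $K=(\mathbb R/L\mathbb Z)^3$ and $V=L^3$. An object $y=(k,\omega)\in K\times S^2$ is a segment of unit length with centre $k$. Its extremities are the *tail* $k-\omega/2$ and the *head* $k+\omega/2$. We put $dy=dk\,\nu(d\omega)$, where $\nu$ is the uniform probability on the sphere.

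On finite configurations we use the measure $d\mathbf y=\sum_n dy_1\cdots dy_n/n!$, which is proportional to the law of the unit rate Poisson process. For $H\ge0$ it satisfies Mecke's formula

$$\int\sum_{y_1,\dots,y_m\in\mathbf y}^{\neq}H(y_1,\dots,y_m,\mathbf y\setminus\{y_1,\dots,y_m\})\,d\mathbf y=\iint H(y_1,\dots,y_m,\mathbf b)\,dy_1\cdots dy_m\,d\mathbf b. \tag{1}$$

All the comparisons below are applications of (1). We remove some objects, insert others, compare the weights, and count the ways of undoing the change.

## 3 The Bisous line model

### 3.1 Definition of the model and results

Fix a curvature parameter $\tau\in(0,1)$ and a connection radius $a\le1/20$.

**Definition 1.** *We write $y\to y'$ if the head of $y$ is within distance $a$ of the tail of $y'$ and $\omega\cdot\omega'\ge1-\tau$. These two extremities then form a* joint*. An extremity that belongs to no joint is* free*. A configuration is* admissible *if any two extremities at distance at most $2a$ form a joint.*

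Admissibility is a pairwise hard-core rule that forbids branching: two partners of one extremity would be two heads, or two tails, within distance $2a$. The connected components are therefore directed paths or cycles, called *open* and *closed filaments*. The *length* of a filament is its number of objects. Reversing all the objects of a filament preserves admissibility and the joints.

Let $u:\mathbb R^3\to[0,1]$ be measurable and even, vanish outside a ball of radius $r$, and be bounded away from zero near the origin. Let $U(\mathbf y)$ be the sum of $u(k-k')$ over the pairs of objects. The unnormalized density of the model is

$$w(\mathbf y)=\mathbf 1\{\mathbf y\text{ admissible}\}\,\gamma_0^{n_0(\mathbf y)}\gamma_1^{n_1(\mathbf y)}\gamma_2^{n_2(\mathbf y)}e^{-gU(\mathbf y)},$$

where $n_s$ counts the objects connected at $s$ extremities. For $u=\mathbf 1\{|k|\le2r_h\}$ and $r_h\le0.3$, this is the density (5) of [13] for the line pattern, with $\gamma_h=e^{-g}$ and one additional hard-core interaction.

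We take $\gamma_2=z$, $\gamma_1=\eta\sqrt z$ and $\gamma_0=\eta^2$, with $0\le\eta\le1$. An admissible configuration with $J$ joints and $F$ free extremities then has weight

$$w(\mathbf y)=z^{J}\eta^{F}e^{-gU(\mathbf y)}. \tag{2}$$

We write $Z=\int w\,d\mathbf y$, $\mathbb P$ and $\mathbb E$ for the normalized law and its expectation, and $\mathcal N$ for the number of open filaments. The relevant parameter is

$$\lambda=z\int\mathbf 1\{y\to y'\}\,dy'=\frac{2\pi}{3}\,\gamma_2\,\tau a^3.$$

**Theorem 1.** *Let $\lambda<1$ and $g\ge0$. Then $\mathbb E\mathcal N\le\eta^2V/(1-\lambda)$. The expected number of objects in filaments of length $n$ is at most $(n\eta^2+z)\lambda^{n-1}V$.*

*Proof:* Adding a filament of length $n$ multiplies the weight by at most $\eta^2z^{n-1}$ if it is open, and by at most $z^n$ if it is closed. The sequences $y_1\to\cdots\to y_n$ have measure $V(\lambda/z)^{n-1}$. Both bounds follow from (1). □

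**Theorem 2.** *Fix $\tau$, $u$ and $\lambda>1$. There is $g_0>0$ such that, whenever $0<a\le g\le g_0$, the following statements hold for all large $L$ and all $\eta\in[0,1]$. The positive constants $c,C$, and the lower bound on $L$, do not depend on $\eta$ or $L$.*

*(i) The expected number of objects in filaments of length at least $c\min(V,1/\eta)$ is at least $cV$.*

*(ii) If $\eta V\ge1$, then $c\eta V\le\mathbb E\mathcal N\le C\eta V$.*

*(iii) If $\eta^2V\ge C$, the expected number of objects in open filaments lies between $cV$ and $CV$. Its ratio to $\mathbb E\mathcal N$, the mean length of the open filaments, is therefore of order $1/\eta$.*

From now on $\lambda>1$, $0<a\le g$ and $\eta>0$. Until the end of Section 4.2, the constants $c,C$ depend only on $\tau,u,\lambda$. The bound $g_0$ is chosen after all the other parameters.

### 3.2 Insertion of strands

A *strand* is a sequence $y_1\to\cdots\to y_m$. Its *ports* are the tail $p$ of $y_1$ and the head $q$ of $y_m$, and its other extremities are *inner*. Parametrizing $y_1$ by its tail and $y_m$ by its head defines measures $\beta^m_{p,q}$ such that

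$$z^{m-1}\mathbf 1\{y_1\to\cdots\to y_m\}\,dy_1\cdots dy_m=dp\,dq\,\beta^m_{p,q}(ds). \tag{3}$$

The measure $z\,dp$ gives mass $\Lambda=2\lambda/\tau$ to a ball of radius $a$.

**Lemma 1.** *(i) For $m\ge3$, the mass of $\beta^m_{p,q}$ is at most $C^m$.*

*(ii) Let $m\ge6$ and $\varrho\ge a$. The strands with an inner extremity within $\varrho$ of a given point have mass at most $C_m\varrho^2$. If $|p-q|>2a$, the inadmissible strands have mass at most $C_ma^2$.*

*(iii) For every $D$ there are arbitrarily large $m$, and constants $c_{D,m}>0$, with the following property. If $ma\le1$ and $|p-q|\le D$, then for all unit vectors $\omega_0,\omega_{m+1}$, the strands satisfying $\omega_0\cdot\omega_1\ge1-\tau$ and $\omega_m\cdot\omega_{m+1}\ge1-\tau$ have mass at least $c_{D,m}$.*

*Proof:* The vector $q-p$ is the sum of the $m$ directions and of $m-1$ gaps. Each gap has norm at most $a$ and total mass $\Lambda$. The sum of three independent uniform directions has a bounded density. Integrating over three directions first gives (i), because at most $Cm^3$ lifts of $q$ to $\mathbb R^3$ can contribute.

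Each event in (ii) is covered by at most $C_m$ events that confine the sum of a nonempty proper subset of the directions to a ball of radius $C_m\varrho$, with $\varrho=a$ for the second assertion. The sum over the complementary subset is then confined as well. One of the two subsets contains three directions, and we integrate over these as before. The constraint on the other subset has probability at most $C_m\varrho^2$.

For (iii), take an integer $k$ with $2\pi/k<\arccos(1-\tau)$, and $k$ equally spaced directions on a great circle, the first being $e$. Their sum is zero. The sum map is a submersion wherever the directions are not all collinear, so small perturbations of this polygon realize every sum in some ball $B(0,\epsilon)$.

Now turn from $\omega_0$ to $e$ in $k$ steps, run through $j$ perturbed polygons, and turn from $e$ to $\omega_{m+1}$ in $k$ steps. If $j\epsilon>D+1+2k$, every vector of norm at most $D+1$ is the sum of such a sequence of $m=(j+2)k$ directions, with strict inequalities in all the alignment conditions. By the submersion property and compactness, the density of the sum on the alignment event is bounded below on $B(0,D+1)$, uniformly in $\omega_0,\omega_{m+1}$. Integrating over the gaps gives (iii). □

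Fix a length $m_0\ge6$ as in (iii) for $D=4$. The next lemma is the only place where $\lambda>1$ is needed.

**Lemma 2.** *There is $b_0$ such that, for every $A$, there is a length $n$ with the following property when $a$ is small. Fix a ball of radius $b_0$ and at most $A$ points. Then the admissible closed filaments of length $n$ in the ball, whose extremities are farther than $2a$ from these points, have mass at least $A$ for the measure $z^n\,d\mathbf y$.*

*Proof:* For the measure (3), the strands of length $k$ that start in a unit cube $Q$ have mass $\lambda^{k-1}$. Hence there is a unit cube $Q'$ such that those ending in $Q'$ have mass at least $c\lambda^kk^{-3}$. By reversal, the same bound holds from $Q'$ to $Q$.

Take $2j$ strands, alternately of these two kinds, and connect them cyclically by strands of length $m_0$. By Lemma 1(iii) the total mass is at least $(c\lambda^kk^{-3})^{2j}$. Fix $k$ so that this exceeds $4^j$. The cycles stay in a ball whose radius does not depend on $j$, and each is counted at most $n=2j(k+m_0)$ times. Choose $j$ with $4^j/n>A+1$.

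The inadmissible cycles have mass at most $C_na^2$, by the argument of Lemma 1(ii). Those approaching a given point have mass at most $C_na^3$, by integration over the first tail. □

Put $b_1=10(b_0+m_0+r)$. We divide $K$ into cubic *cells* $B_i$ of side $b\in[b_1,2b_1]$. They are indexed by the *sites* $i$ of a discrete torus, with the maximum distance $|i-j|$. All constants will be uniform in $b$.

Fix $m_1\ge m_0$ as in Lemma 1(iii) for $D=20b_1$, and an integer $R\ge4$ with $(R-2)b_1\ge4m_1+r$. A strand of length at most $m_1$ with a port within distance $4$ of $B_i$ can interact only with objects centred within $R-1$ cells of $i$.

In each cell we place two *gates* $G_i^-$ and $G_i^+$. They are balls of a fixed small radius, at most $1/10$, centred at $\mp e_1/4$ from the centre of the cell.

When building a configuration we first reserve the ports of the strands to be inserted. Each reserved port is within $a$ of its intended partner, if it has one, and is farther than $2a$ from all other extremities and ports. The extremities present and the reserved ports are the *obstacles*.

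**Definition 2.** *A strand with given ports* fits *if it is admissible, if it is aligned with those of its intended neighbours that are already present, and if its inner extremities lie outside the gates and farther than $2a$ from all obstacles.*

**Lemma 3.** *The radius of the gates can be chosen so that the following holds. Let $m=m_0$ and $2a<|p-q|\le4$, or $m=m_1$ and $2a<|p-q|\le10b$. Suppose that at most $A/g$ obstacles lie within $2m$ of $p$, and that $g$ is small, depending on $A$. Then the fitting strands have $\beta^m_{p,q}$-mass in $[c,C]$, where $c,C$ do not depend on $A$. One more obstacle removes a mass of at most $Cg^2$.*

*Proof:* By Lemma 1(ii), small gates remove at most a quarter of the lower bound in Lemma 1(iii). Obstacles and inadmissibility remove at most $C(1+A/g)a^2\le C(1+A)g$. □

Under the same bound on the obstacles, we may reserve a new free port, or the two ports of a new joint, in a prescribed cell or gate. The available positions have mass at least $c$, the factor $z$ of the joint included.

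### 3.3 Control of the local density

Let $\bar w$ be the average of $w$ over the $2^{n}$ ways of reversing some of the $n$ objects. If one of these reversals is admissible and has $\kappa$ filaments, then exactly $2^\kappa$ of them are admissible, so that

$$\bar w=2^{\kappa-n}z^J\eta^Fe^{-gU}. \tag{4}$$

We may replace $w$ by $\bar w$ when integrating a function that does not depend on the orientations. Under $\bar w$, a strand may be inserted between any two ports, without regard to heads and tails.

Let $Y_i$ be the number of objects centred in $B_i$. Let $X_i^-$ and $X_i^+$ be the numbers of free tails and free heads in $B_i$, and $X_i=X_i^-+X_i^+$. In this subsection, $\Phi$ is a product of the $X_i$ over at most four distinct sites. The empty product is allowed.

We group the cells into cubic *blocks* of $\ell^3$ cells, with $\ell=3R\ell'$. For large $L$, the side $b$ can be chosen so that the blocks tile $K$. Put $M=M_0/g$, and call a block *heavy* if the sum of $Y_i^2$ over its cells is at least $M^2$. The next estimate is in the spirit of Ruelle's superstability bounds [12]. What matters is that it is uniform in $\eta$.

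**Lemma 4.** *The constants $\ell'$ and $M_0$ can be chosen so that, for small $g$ and every set $S$ of blocks,*

$$\mathbb E[\Phi;\text{ all blocks of }S\text{ are heavy}]\le(Ce^{-1/g})^{|S|}\,\mathbb E\Phi.$$

*Proof:* In this proof $c,C$ do not depend on $\ell'$ or $M_0$. Two blocks are neighbours if they touch. Let $\mathcal H$ be the union of the clusters of heavy blocks that meet $S$. There are at most $C^h$ possibilities for $\mathcal H$ with $h$ blocks. It therefore suffices to prove the bound $e^{-|\mathcal H|/g}\mathbb E\Phi$ for the event that the blocks of a given nonempty set $\mathcal H$ are heavy and its other neighbours are not. We work with $\bar w$.

*Cutting.* Let $D_k$ be the set of cells within distance $kR$ of the cells of $\mathcal H$. The $\ell'$ shells $D_{k+3}\setminus D_k$, for $k=0,3,\dots,3\ell'-3$, are disjoint. They lie in at most $26|\mathcal H|$ blocks, none of them heavy. On one of these shells, therefore, $\sum Y_i^2\le26M^2|\mathcal H|/\ell'$. Fix this $k$ and the value of

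$$E=\sum_{i\in D_k}Y_i^2\ge M^2|\mathcal H|.$$

Put $Y=27\ell^{3/2}E/M$. By the Cauchy–Schwarz inequality, at most $Y$ objects are centred in $D_{k+3}$. For small $g$, this set also has at most $Y$ cells.

Restrict the configuration to the objects centred in $D_{k+1}$. Let $\mathbf d$ be the union of the resulting connected pieces that have an object centred in $D_k$, and let $\mathbf b$ be the rest of the whole configuration. Let $\Pi$ be the set of extremities of $\mathbf d$ that are joined to $\mathbf b$, and $v_i$ their number in $B_i$. Put $v_i^0=0,1$ or $2$ according to whether the number of free extremities carried by $\mathbf d$ in $B_i$ is zero, odd, or even and positive. We fix $v^0$, which has at most $3^Y$ possible values.

The pair $(\mathbf b,\Pi)$ has the following properties.

- No object of $\mathbf b$ is centred in $D_k$. Its cell counts in the shell are below $M$, and the sum of their squares is at most $26E/\ell'$.
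- The points of $\Pi$ are valid reserved ports, within distance $2$ of the boundary of $D_{k+1}$. Moreover $v_i\le CM$, $\sum v_i\le2Y$ and $\sum v_i^2\le CE/\ell'$.
- Let $D^*$ be the set of cells within distance one of $D_{k+1}$. On each connected component of $D^*$, the sum of $v_i+v_i^0$ is even. Indeed both ends of an open piece lie in the same component.

Let $\Phi^0$ be the value that $\Phi$ would take if $\mathbf d$ carried exactly $v_i^0$ free extremities in each $B_i$. Thus $\Phi\le(2Y)^4\Phi^0$. Let $\mathcal I$ be the integral, over all pairs $(\mathbf b,\Pi)$ with the three properties, of

$$\Phi^0\,\bar w(\mathbf b)\,(z/\eta)^{|\Pi|}\,\eta^{\sum v_i^0}\prod_iv_i^{v_i/2}.$$

*Upper bound.* We show that the configurations under consideration contribute at most

$$C^Ye^{-cgE}\,\mathcal I \tag{5}$$

to $Z\,\mathbb E\Phi$. Subdividing the cells into cubes on which $u$ is bounded below gives $U(\mathbf b\cup\mathbf d)\ge U(\mathbf b)+cE-CY$. The factor $2^{\kappa-n}$ changes by at most $C^Y$, and $\eta\le1$. It remains to integrate the weights of the joints inside $\mathbf d$, with $\Pi$ fixed.

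At a cost $C^Y$, give each object of $\mathbf d$ an additional small constant weight. The pieces without ports then contribute at most $e^{CY}$ in total, and a piece with one port contributes at most $C$. A piece with two ports $p,q$ contributes at most $Ce^{-|p-q|}$. Here Lemma 1(i) applies, because closed pieces and pieces with two ports have at least three objects.

We must sum $\prod e^{-|p-q|}$ over the partial matchings of $\Pi$. Put $d(p)=\sum_{q\in\Pi}e^{-|p-q|}\ge1$, and select in each matched pair a port with the smaller value of $d$. The matchings with a given selected set $\Pi'$, if there are any, contribute at most

$$\prod_{p\in\Pi'}d(p)\le\prod_{p\in\Pi}d(p)^{1/2}.$$

For $p\in B_i$ we have $d(p)\le d_i=C\sum_je^{-|i-j|}v_j$. Also $d_i^{v_i}\le v_i^{v_i}e^{d_i}$ and $\sum d_i\le CY$. There are at most $4^Y$ sets $\Pi'$, and (5) follows.

*Lower bound.* Starting from $(\mathbf b,\Pi)$, reserve $v_i^0$ new free ports in $B_i$. By the parity property, a spanning forest of $D^*$ contains a set of edges whose vertices of odd degree are exactly the cells where $v_i+v_i^0$ is odd. For each such edge, reserve a new joint in one of its two cells, and assign one port of the joint to each of them. Assign every other port to the cell that contains it.

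Cell $i$ now has an even number $v_i'\in[v_i,v_i+28]$ of ports. Pair them in any of the $(v_i'-1)!!\ge c^{v_i'}v_i^{v_i/2}$ ways, and connect the pairs successively by fitting strands of length $m_1$. There are at most $CM$ obstacles near each strand, so Lemma 3 gives a mass at least $c$ for each.

The new objects interact only inside $D_{k+3}$. Hence $U$ increases by at most a constant times the sum of the squared cell counts there, which is at most $C(E/\ell'+Y)$. A final configuration arises in at most $C^Y$ ways, since it suffices to specify the new objects and the auxiliary ports. Therefore

$$Z\,\mathbb E\Phi\ge C^{-Y}e^{-CgE/\ell'}\,\mathcal I. \tag{6}$$

We have $Y=27\ell^{3/2}gE/M_0$. Choose $\ell'$ large, and then $M_0$ large. The ratio of (5) to (6), summed over $v^0$, is then at most $e^{-cgE/2}$. Summing over $k$ and over the integers $E\ge M_0^2|\mathcal H|/g^2$ gives at most $e^{-|\mathcal H|/g}$, for large $M_0$ and small $g$. □

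From now on $\ell$ and $M_0$ are fixed. We next define the strands that will be rewired.

**Definition 3.** *Let $|i-j|\le3$. A* passage *from $i$ to $j$ is a strand with its first port in $G_i^-$, its last port in $G_j^+$, and no inner extremity in a gate. Its length is $m_0$ if $i=j$, and $m_1$ otherwise. A* link *is a passage whose two ports are joined.*

In an admissible configuration, distinct passages are disjoint. Indeed, if two of them overlap, the first object of one belongs to the other, and the condition on the gates forces them to coincide. No joint connects two passages, since distinct gates are more than $a$ apart. Consequently, *removing or inserting passages neither creates nor destroys any other link.*

The *state* $\sigma$ of a configuration consists of the numbers $n_{ij}$ of links from $i$ to $j$, and of the numbers $o_i$ of objects centred in $B_i$ that belong to no link. Let $N$ be a large integer.

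**Definition 4.** *A site $i$ is* good *for $\sigma$ if $n_{ij}\ge N$ whenever $|j-i|\le3$, and $o_j+\sum_kn_{jk}\le M+1$ whenever $|j-i|\le2R$. It is* safe *if these conditions hold with $N+1$ and $M$ in place of $N$ and $M+1$.*

The cells within distance $R$ of a good site contain at most $CM$ objects.

**Lemma 5.** *Given $N$ and $\varepsilon>0$, for small $g$ and every set $S$ of sites,*

$$\mathbb E[\Phi;\text{ no site of }S\text{ is safe}]\le\varepsilon^{|S|}\,\mathbb E\Phi.$$

*Proof:* Let $N'$ be a large integer. If $i$ is not safe, one of the following occurs.

(a) Some cell within distance $2R$ of $i$ contains more than $M$ objects.

(b) At least $N'$ filaments of length one or two have an object centred in $B_i$.

(c) Event (a) fails, at least $N'$ strands of length three have an object centred in $B_i$, and $n_{ij}\le N$ for some $j$ with $|j-i|\le3$.

(d) $Y_i\le5N'$.

There is a subset $S'$ of at least $c|S|$ sites, at mutual distances above $4\ell$, for which the same case occurs, with the same $j-i$ in case (c). By a union bound, it suffices to obtain an arbitrarily small factor per site of $S'$ in each case. Lemma 4 does this for (a). In the other cases we act simultaneously at all the sites of $S'$.

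In case (b), expand $\Phi$ as a sum over choices of at most four marked extremities, and delete an unmarked short filament at each site. By (1), the factor per site is at most $C/(N'-4)$.

In case (c), remove one of the strands of length three and keep its ports. Reserve a new joint in $G_i^-$ and another in $G_j^+$. Connect the old ports through these joints by three fitting strands, the middle one being a link from $i$ to $j$ and the other two having length $m_1$. This leaves $\Phi$ unchanged. The old strand has mass at most $C$. The new ones have mass at least $c$, and they increase $gU$ by at most $C$. The change is undone by choosing one of at most $N+C$ links. The factor per site is thus at most $C(N+C)/N'$.

Fix $N'$ so that these two factors are small. In case (d), insert a closed filament from Lemma 2 in the ball of radius $b_0$ at the centre of $B_i$, with $A\ge10N'$. It interacts with at most $5N'$ objects, so its Boltzmann factor is at least $1/2$ for small $g$. The insertion can be undone in at most $5N'+1$ ways. The factor per site is at most $2(5N'+1)/A$, which is small for large $A$. □

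## 4 Rewiring the filaments

### 4.1 Choice of the routes

Fix two sites $x_1,x_2$ at distance $T\ge10R$. Choose lattice coordinates in which $x_1=0$ and $x_2=(T,v)$, with $v\in\mathbb Z^2$ and $|v|\le T$. A *route* is a sequence of sites $\alpha_0=x_1,\dots,\alpha_T=x_2$ such that $\alpha_t$ has first coordinate $t$ and $|\alpha_t-\alpha_{t-1}|\le3$.

We start from a random route built on all scales, as in [7]. For integers $j\ge0$ and $k$ with $[k2^j,(k+3)2^j]\subset[0,T]$, let $\Delta_{jk}(t)$ be the distance from $t$ to the complement of this interval. With independent vectors $\zeta_{jk}$, uniform on $[-1,1]^2$, set

$$\xi_t=\Big(t,\ \Big\lfloor\frac{tv}{T}+\sum_{j,k}\frac{\Delta_{jk}(t)}{5(j+1)^2}\,\zeta_{jk}\Big\rfloor\Big).$$

Its steps have size at most $2$.

Let $\xi'$ be an independent copy. If $-1=t_0<t_1<\dots<t_m\le T/2$ and $\varrho_i\ge1$, then

$$\mathrm{Prob}\big(|\xi_{t_i}-\xi'_{t_i}|\le\varrho_i\text{ for }1\le i\le m\big)\le\prod_{i=1}^mC\varrho_i^2\,(t_i-t_{i-1})^{-3/2}. \tag{7}$$

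To see this, let $0\le s<t\le T/2$ and $2^{j+1}\le t-s<2^{j+2}$. One of our intervals contains $[t-2^j,t+2^j]$ and is contained in $[t-2^{j+1},t+2^{j+1}]\subset[s,T]$. Its vector $\zeta_{jk}$ does not affect the route up to time $s$. It spreads $\xi_t$ uniformly, before rounding, over a square of side between $c2^j/(j+1)^2$ and $T$. Integrating this vector and arguing by induction gives (7), the factors with bounded gaps being trivial. The same proof applies to times in $[T/2,T]$, counted backwards from $T$.

We avoid the sites that are not good by the construction of Lipschitz percolation [5]. Identify $(t,h)\in\{0,\dots,T\}^2$ with the site $\xi_t+he_3$. For a set $\mathcal B$ of sites, a *climb* is a self-avoiding path in this grid that starts at height zero and uses two kinds of moves:

- up, from $(t,h)$ to $(t,h+1)$, if the site of $(t,h)$ is in $\mathcal B$;
- down, from $(t,h)$ to $(t\pm1,h-1)$.

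Let $h_t$ be the greatest height reached by a climb at time $t$. Erasing loops shows that self-avoidance does not affect which points can be reached. Hence $h$ is $1$-Lipschitz and increases with $\mathcal B$. If $h_0=h_T=0$, then $\xi_t+h_te_3$ is a route that avoids $\mathcal B$. When $\mathcal B$ is the set of sites that are not good for $\sigma$, we call this route $\alpha(\xi,\sigma)$. If $h_0$ or $h_T$ is positive, it is undefined.

The rewiring changes the state, and may therefore change the route. Let $\sigma+\delta_\alpha$ be the state obtained by adding one to $n_{\alpha_{t-1}\alpha_t}$ for $1\le t\le T$, and subtracting one from $n_{\alpha_t\alpha_t}$ for $0<t<T$. Put

$$\mathcal O(\alpha,\alpha')=\{t:|\alpha_t-\alpha'_t|\le8R\},$$

$$\Sigma=\sum_{\alpha,\alpha'}\mathbf 1\{\alpha=\alpha(\xi,\sigma+\delta_{\alpha'}),\ \alpha'=\alpha(\xi',\sigma+\delta_\alpha)\}\,(1+\varepsilon)^{|\mathcal O(\alpha,\alpha')|}.$$

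**Lemma 6.** *There is $\varepsilon\in(0,1/9)$, depending only on $R$, with the following property. Let $\sigma$ be a random state, independent of $\xi$ and $\xi'$. Suppose that, for every set $S$, the probability that no site of $S$ is safe is at most $\varepsilon^{|S|}$. Then $\alpha(\xi,\sigma)$ is defined with probability at least $7/8$, and $\Sigma$ has expectation at most $2$.*

*Proof:* The sites that are not good for $\sigma$, or for any $\sigma+\delta_\alpha$, are all unsafe for $\sigma$. Consider the climbs for the unsafe set, above $\xi$ and above $\xi'$. Let $r_t$ be the largest number of up moves in such a climb started at $(t,0)$, and let

$$\mathcal T=\{s\in\{0,\dots,T\}:|s-t|<r_t\text{ for some }t\}.$$

All the heights in question vanish outside $\mathcal T$. On a maximal interval $I$ of $\mathcal T$, which we call a component, they are at most $|I|$. There they are determined by the sites with times in $I$ and heights at most $|I|$, because a climb stays in one component after its last visit to height zero.

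A climb stopped at its $k$th up move has fewer than $2k$ steps. It exhibits $k$ distinct unsafe sites, at times within $k-1$ of its start. Given $\xi,\xi'$, the probability that $r_t\ge k$ is thus at most $2(9\varepsilon)^k$. In particular $\mathcal T$ contains $0$ or $T$ with probability at most $C\varepsilon$, which proves the first assertion.

Suppose that a given set $\mathcal S$ of times is a union of components. Vitali's covering lemma gives disjoint intervals $\{s:|s-t|<r_t\}$, centred in $\mathcal S$, with $\sum r_t\ge|\mathcal S|/6$. Their climbs exhibit distinct unsafe sites. Given $\xi,\xi'$, the probability of this event is therefore at most

$$\varepsilon^{|\mathcal S|/12}\Big(1+\sum_{k\ge1}2(9\sqrt\varepsilon)^k\Big)^{|\mathcal S|}\le(2\varepsilon^{1/12})^{|\mathcal S|}. \tag{8}$$

Put $\varrho=8R+6$. Call a time $t\notin\mathcal T$ *close* if $|\xi_t-\xi'_t|\le\varrho$. Call a component $I$ *close* if $|\xi_t-\xi'_t|\le\varrho|I|$ at its first time $t$.

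Let $(\alpha,\alpha')$ contribute to $\Sigma$, and let $I$ be a component that is not close. For $t\in I$ and $0\le h\le|I|$, the site $\xi_t+he_3$ is farther than $8R$ from $\alpha'_t$. It is therefore farther than $2R$ from all of $\alpha'$, and adding $\delta_{\alpha'}$ does not affect its goodness. It follows that $I$ does not meet $\mathcal O$, and that $\alpha$ is determined on $I$ by $\xi$ and $\sigma$. The same holds for $\alpha'$.

On a close component, each route has at most $3^{|I|}$ possible height profiles. Hence

$$\Sigma\le\prod_{\text{close components}}10^{|I|}\prod_{\text{close times}}(1+\varepsilon).$$

Split this product in two, according to whether the first time of a factor is at most $T/2$. By the Cauchy–Schwarz inequality, it suffices to bound the mean square of each part. Such a square is at most $\prod(1+100^{|I|})\prod(1+3\varepsilon)$. Expand it, apply (8) conditionally on the two routes, and then apply (7). The expectation is at most

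$$\sum_{m\ge0}\Big[C\varrho^2\Big(\sum_{t\ge1}t^{-3/2}\Big)\Big(3\varepsilon+\sum_{k\ge1}k^2(200\,\varepsilon^{1/12})^k\Big)\Big]^m,$$

which is at most $2$ for small $\varepsilon$. □

We fix this value of $\varepsilon$.

### 4.2 Rewiring along a route

Let $\mathbf y$ be an admissible configuration with state $\sigma$, and suppose that $\alpha=\alpha(\xi,\sigma)$ is defined. The rewiring has three steps.

- **Removal.** For $0<t<T$, choose uniformly a link $s_t$ from $\alpha_t$ to itself. Remove these links and keep their ports $p_t,q_t$. Call the remaining configuration $\mathbf b$.
- **New extremities.** Choose $p_0\in G^-_{x_1}$ and $q_T\in G^+_{x_2}$ uniformly. Abandon the procedure if either is within $2a$ of an extremity of $\mathbf b$. For small $g$, this has probability at most $1/2$.
- **Insertion.** For $t=1,\dots,T$ in turn, draw $l_t$ from $\beta^{m_1}_{p_{t-1},q_t}$, restricted to the fitting strands and divided by their mass $Z_t$.

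Lemma 3 shows that each insertion is possible. The result $\mathbf y^+$ is admissible and has two additional free extremities, the tail $p_0$ and the head $q_T$. We mark them.

A *chain* along $\alpha$ in a configuration $\mathbf y$ is a sequence $l=(l_1,\dots,l_T)$, where $l_t$ is a passage from $\alpha_{t-1}$ to $\alpha_t$ with ports $p_{t-1},q_t$. All the ports must be joined, except possibly $p_0$ and $q_T$. Put $\mathbf b=\mathbf y\setminus l$ and $U(s|\mathbf b)=U(\mathbf b\cup s)-U(\mathbf b)$. Define $Z_t$ as above, and

$$S_t=\int_{s\text{ fits in }\mathbf b}e^{-gU(s|\mathbf b)}\,\beta^{m_0}_{p_t,q_t}(ds),$$

$$\rho(\mathbf y,l)=\prod_{t=1}^{T-1}\frac{S_t}{n_{\alpha_t\alpha_t}(\mathbf y)+1}\ \prod_{t=1}^T\frac{\exp\{gU(l_t\,|\,\mathbf b\cup l_1\cup\dots\cup l_{t-1})\}}{Z_t}. \tag{9}$$

This will be the likelihood of the chain under the rewiring. The next lemma shows that a first rewiring changes the total likelihood of a second one only slightly, and only where the two routes meet.

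**Lemma 7.** *If $N$ is large and $g$ is small, the following holds. Let $\mathbf y^+$ be obtained from $\mathbf y$ by rewiring along $\alpha$. Let $\alpha'$ be a route whose sites are good for $\sigma(\mathbf y)+\delta_\alpha-\delta_{\alpha'}$. Then*

$$\sum_l\rho(\mathbf y^+,l)\le(1+\varepsilon)^{|\mathcal O(\alpha,\alpha')|}\sum_{\tilde l}\rho(\mathbf y,\tilde l).$$

*Here $l$ runs over the chains along $\alpha'$ in $\mathbf y^+$ whose outer ports are the marked extremities, and $\tilde l$ runs over the chains of links along $\alpha'$ in $\mathbf y$.*

*Proof:* Given $l$, let $\mathcal C$ be the set of times $t$ for which $l_t$ is not a link of $\mathbf y$. For such a time, $l_t$ is the strand inserted at step $t$ of the rewiring. Hence the two routes agree at times $t-1$ and $t$, and these times belong to $\mathcal O$. Form $\tilde l$ by replacing each of these strands by a link of $\mathbf y$ between the same sites. There are at least $N^{|\mathcal C|}$ choices.

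We compare the factors of (9) for $(\mathbf y^+,l)$ and $(\mathbf y,\tilde l)$. The factors of index $t$ depend only on the objects and ports within $R$ cells of $\alpha'_t$. There are at most $CM$ of these. By Lemma 3, the quantities $S_t$, $Z_t$ and the exponential all lie in $[c,C]$. The two sets of data differ only within $R$ cells of $\alpha$, and by a bounded number of objects per cell. There are three cases.

- If $t\notin\mathcal O$, then $\alpha'_t$ is farther than $2R$ from $\alpha$, and the factors are equal.
- If $t\in\mathcal O$ and $t,t+1\notin\mathcal C$, then the relevant ports, their neighbours and the strand $l_t$ are unchanged. The energies $gU$ change by at most $Cg$, and the sets of fitting strands by a mass of at most $Cg^2$. The denominator $n_{\alpha'_t\alpha'_t}+1$ is at least $N$ and changes by at most one. The ratio is therefore at most $1+Cg+C/N$.
- For the remaining indices, of which there are at most $2|\mathcal C|$, the ratio is at most $C$.

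Thus $\rho(\mathbf y^+,l)\le C^{|\mathcal C|}(1+Cg+C/N)^{|\mathcal O|}\rho(\mathbf y,\tilde l)$. For a fixed $\mathcal C$, the chain $\tilde l$ determines $l$. Averaging over the choices of $\tilde l$ and summing over $\mathcal C\subset\mathcal O$ gives the factor

$$\big[(1+C/N)(1+Cg+C/N)\big]^{|\mathcal O|}.$$

This is at most $(1+\varepsilon)^{|\mathcal O|}$ for large $N$ and small $g$. □

We now fix $N$, and then $g_0$ so that all the previous lemmas apply.

Let $x_3$ and $x_4$ be the translates of $x_1$ and $x_2$ by two cells along the same axis, and write $X_k$ for $X_{x_k}$. Let $\mathcal L$ be the event that each cell within distance $R$ of $x_1$ or $x_2$ contains at most $C_1M$ objects. We take $C_1$ so large that $\mathcal L$ holds whenever $x_1$ and $x_2$ are safe, and also after every rewiring.

**Theorem 3.** *Let $\lambda>1$, $0<a\le g\le g_0$ and $0<\eta\le1$. Let $(\Phi,\bar\Phi)$ be either $(1,1)$ or $(X_3^-X_4^+,\,X_3X_4)$. Then*

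$$\eta^4(\mathbb E\Phi)^2\le C\;\mathbb E[\Phi X_1^-X_2^+;\mathcal L]\;\mathbb E[\bar\Phi X_1X_2]. \tag{10}$$

*Proof:* Consider the configurations with a marked free tail in $B_{x_1}$ and a marked free head in $B_{x_2}$. Let $\mu^+$ be the measure on them given by $\Phi\,d\mathbb P$ and by counting the choices of the marks. The rewiring does not change $\Phi$. Let $f_\xi$ be the density, with respect to $\mu^+$, of the image of $\Phi\,d\mathbb P$ under the rewiring. Undefined routes and abandoned attempts are discarded.

Apply (1) and (3) to the removed strands and to the inserted ones. The same ports are integrated on both sides, and the same joints connect them to $\mathbf b$. The removed strands do not interact with each other, by the choice of $b_1$. Writing $|G|$ for the volume of a gate, we obtain

$$f_\xi(\mathbf y^+)=\frac1{\eta^2|G|^2}\sum_\alpha\sum_l\mathbf 1\{\alpha=\alpha(\xi,\sigma_l)\}\,\rho(\mathbf y^+,l). \tag{11}$$

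Here $l$ runs over the chains along $\alpha$ whose outer ports are the marks. The state $\sigma_l$ is the one obtained by replacing $l$ by links $s_1,\dots,s_{T-1}$, and it does not depend on the shapes of these links. Let $f$ be the average of $f_\xi$ over $\xi$.

*First moment.* Given the unoriented configuration, the filaments are oriented independently and uniformly. Hence $\mathbb E\bar\Phi\le4\,\mathbb E\Phi$. Apply Lemmas 5 and 6 to the law proportional to $\bar\Phi\,d\mathbb P$. They show that undefined routes carry a mass of at most $\mathbb E\bar\Phi/8\le\mathbb E\Phi/2$. Therefore

$$\int f\,d\mu^+\ge\tfrac14\,\mathbb E\Phi. \tag{12}$$

*Second moment.* For every route $\alpha'$ and every function $\Psi\ge0$ of the state, we have

$$\mathbb E\Big[\Phi\,\Psi(\sigma)\sum_{\tilde l}\rho(\mathbf y,\tilde l)\Big]\le\Lambda^2\eta^{-2}\,\mathbb E\big[\Phi X_1X_2\,\Psi(\sigma+\delta_{\alpha'})\big], \tag{13}$$

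where the sum is over the chains of links along $\alpha'$.

To prove (13), expand the integrals $S_t$, and use (1) and (3) to pass from $\mathbf y=\mathbf b\cup\tilde l$ to $\mathbf y^-=\mathbf b\cup s_1\cup\dots\cup s_{T-1}$. The states satisfy $\sigma(\mathbf y)=\sigma(\mathbf y^-)+\delta_{\alpha'}$. The exponentials in (9) turn the Boltzmann factor of $\mathbf y$ into that of $\mathbf y^-$. The sum over the choices of $s_t$ in $\mathbf y^-$ cancels the denominator $n_{\alpha'_t\alpha'_t}(\mathbf y)+1$. The integrals over $\tilde l_T,\dots,\tilde l_1$, taken in this order, cancel the factors $1/Z_t$. Finally, the joints at $p_0$ and $q_T$ are replaced by two free extremities, one in $B_{x_1}$ and one in $B_{x_2}$. This gives the factor $\eta^{-2}$, at most $X_1X_2$ choices, and $\int z^2\,dp_0\,dq_T\le\Lambda^2$. This proves (13).

Now $\int f_\xi f_{\xi'}\,d\mu^+$ is the integral of $f_{\xi'}(\mathbf y^+)$, where $\mathbf y$ is distributed according to $\Phi\,d\mathbb P$ and $\mathbf y^+$ is its rewiring along $\alpha=\alpha(\xi,\sigma(\mathbf y))$. A chain $l$ along $\alpha'$ between the marks shares its first and last strands with the inserted chain. Hence $\sigma_l=\sigma(\mathbf y)+\delta_\alpha-\delta_{\alpha'}$. By (11) and Lemma 7,

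$$\int f_\xi f_{\xi'}\,d\mu^+\le\frac C{\eta^2}\sum_{\alpha,\alpha'}(1+\varepsilon)^{|\mathcal O|}\,\mathbb E\Big[\Phi\,\mathbf 1\{\alpha=\alpha(\xi,\sigma),\ \alpha'=\alpha(\xi',\sigma+\delta_\alpha-\delta_{\alpha'})\}\sum_{\tilde l}\rho(\mathbf y,\tilde l)\Big].$$

By (13), the right-hand side is at most $C\eta^{-4}\,\mathbb E[\bar\Phi X_1X_2\,\Sigma]$. Average over $\xi$ and $\xi'$, and apply Lemmas 5 and 6 to the law proportional to $\bar\Phi X_1X_2\,d\mathbb P$. This gives

$$\int f^2\,d\mu^+\le C\eta^{-4}\,\mathbb E[\bar\Phi X_1X_2]. \tag{14}$$

The function $f$ vanishes outside $\mathcal L$, and $\mu^+(\mathcal L)=\mathbb E[\Phi X_1^-X_2^+;\mathcal L]$. The Cauchy–Schwarz inequality, (12) and (14) now give (10). □

### 4.3 Number and length of the filaments

From now on the constants may also depend on $a$ and $g$. By admissibility, each cell contains at most $C$ objects.

A filament *visits* a site if it has an object centred in a cell at distance at most one from it. Let $\mathcal A$ be the event that an open filament visits $x_1$, or that a closed filament visits both $x_1$ and $x_2$.

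**Lemma 8.** *We have*

$$\mathbb E[X_1X_2X_3X_4]\le C\eta^4\qquad\text{and}\qquad\mathbb E[X_1^-X_2^+X_3^-X_4^+;\mathcal L]\le C\eta^4\,\mathbb P(\mathcal A).$$

*Proof:* By Lemma 5, the complement of $\mathcal L$ contributes at most a fraction $2\varepsilon$ of the first expectation. We may therefore work on $\mathcal L$, and we use $\bar w$.

Mark one free extremity in each of the four cells. Remove the four objects that carry the marks, and keep their other extremities as ports. Given its port, a removed object has measure at most $2$. Connect the two ports near $x_1$ and $x_3$ by a fitting strand of length $m_1$, and do the same near $x_2$ and $x_4$.

This eliminates four free extremities. By Lemma 3 and (4), all the other factors change by bounded amounts. The change can be undone in at most $C$ ways. This proves the first bound.

For the second, two distinct free tails always lie on different filaments. So it suffices to count the markings for which the marks in $B_{x_1}$ and $B_{x_3}$ lie on different filaments, a condition that does not involve orientations. After the change, consider the filament through the first new strand. Either it is open, or it is closed and contains the second new strand. In both cases $\mathcal A$ occurs. □

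*Proof of Theorem 2:* Theorem 3 with $\Phi=1$ gives $\mathbb E[X_1X_2]\ge c\eta^2$. Theorem 3 with $\Phi=X_3^-X_4^+$, together with Lemma 8 and the bound $\mathbb E\bar\Phi\le4\mathbb E\Phi$, gives

$$(\mathbb E[X_3X_4])^2\le C\eta^4\,\mathbb P(\mathcal A).$$

By translation invariance, $\mathbb E[X_3X_4]=\mathbb E[X_1X_2]$. Hence, for all sites $x_1,x_2$ at distance at least $10R$,

$$c\eta^2\le\mathbb E[X_1X_2]\le C\eta^2,\qquad\mathbb P(\mathcal A)\ge c_*, \tag{15}$$

with a constant $c_*>0$.

We begin with (ii). Since $2\mathcal N=\sum_iX_i$ and $X_i\le C$, summing (15) over the pairs of sites gives

$$c\eta^2V^2\le\mathbb E\mathcal N^2\le C\eta^2V^2+C\,\mathbb E\mathcal N.$$

It follows that $\mathbb E\mathcal N\le C(\eta V+1)$. By (2), the function $\phi(\eta)=\mathbb E\mathcal N$ satisfies $\eta\phi'(\eta)=2\,\mathrm{Var}\,\mathcal N$. In particular it is increasing. Integrating over $[\eta/2,\eta]$ gives

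$$\phi(\eta)\ge2\log2\,\big(c\eta^2V^2/4-\phi(\eta)^2\big).$$

Thus $\phi(\eta)\ge c\eta V$ when $\eta V\ge1$, which proves (ii).

For (i), let $s=c_1\min(V,1/\eta)$. By translation invariance, an open filament of length at most $s$ visits $x_1$ with probability at most $Cs\,\mathbb E\mathcal N/V\le Cc_1$. At most $C$ filaments visit $x_1$, and a filament of length at most $s$ visits at most $27s$ sites. So the probability that such a filament visits both $x_1$ and $x_2$ is at most $Cs/V\le Cc_1$ on average over $x_2$.

For small $c_1$, (15) shows that a filament longer than $s$ visits $x_1$ with probability at least $c_*/2$. Summing over $x_1$ gives (i) for $\eta>0$. The case $\eta=0$ follows by letting $\eta\to0$ at fixed $L$.

For (iii), take $s=c_1V$. Deleting one object from a closed filament longer than $s$ leaves an open filament longer than $s-1$, and divides the weight by at most $z^2\eta^{-2}$. For each such open filament, the deleted object ranges over a set of measure at most $\lambda/z$. A configuration contains at most $C/c_1$ open filaments of that length. By (1), the expected number of objects in closed filaments longer than $s$ is at most $C/(c_1\eta^2)$.

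On average over $x_2$, closed filaments therefore contribute at most $Cc_1+C/(c_1\eta^2V)$ to $\mathbb P(\mathcal A)$. This is below $c_*/2$ if $c_1$ is small and $\eta^2V$ is large. An open filament then visits $x_1$ with probability at least $c_*/2$, and summing over $x_1$ gives the lower bound in (iii). The upper bound holds because there are at most $CV$ objects. □

### 4.4 Discussion

Theorems 1 and 2 give the connectivity parameters distinct roles. The product $\gamma_2\tau a^3$ decides whether long filaments can form, and its critical value is $3/(2\pi)$ in the limit $a\le g\to0$. Above this value, the ratio $\sqrt{\gamma_2}/\gamma_1$ sets the order of their length. Below it, decreasing $\gamma_1$ makes open filaments rarer without producing long ones. Accordingly, their density is at most of order $\eta^2$ in one phase and of order $\eta$ in the other.

The line pattern simulated in [13] has $\gamma_2=5$, $r_a=0.5$ and $\tau=0.125$, which gives $\lambda\approx0.16$. Its hard core prevents branching and its other interactions are repulsive, so the proof of Theorem 1 applies. This accounts for the lack of long filaments at temperature one. Annealing at temperature $\vartheta$ replaces $\gamma_2$ by $5^{1/\vartheta}$, and $\lambda$ crosses one at $\vartheta\approx0.47$, above the final temperature of that simulation. The filaments reported there are consistent with Theorem 2, but the theorem does not cover them, since the repulsion is not weak.

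## 5 Conclusion and perspectives

For the Bisous line model without branching, with weak repulsion and a small connection radius, we have proved that long filaments appear through a phase transition. We have located the threshold in the limit of vanishing repulsion, and found the order of the number and of the mean length of the open filaments above it.

The main remaining problem is a hard core as large as the segments. Lemmas 3 and 4 would then have to deal with strands that are blocked by their neighbours. The limiting law of the rescaled lengths is also open. One expects an exponential law for the open filaments and, when $\eta=0$, a Poisson–Dirichlet law for the closed ones, as for the random interchange process [4]. Finally, the planar and cluster patterns of [13] have more than two connections per object, and the rewiring used here does not apply to them.
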